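\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Near-Optimality of Log-Concave and $K$-Norm Noise\\ for Approximately Private Sums in the High-Privacy Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $(\eps,\delta)$-differentially private sums of arbitrarily many records from a bounded set spanning $\R^d$, for $\eps\le1$ and $\delta\le1/4$. We prove that every mechanism with finite worst-case expected error can be replaced by additive log-concave noise with the same privacy guarantee. The replacement scales the worst-case error by at most $\min\{14,\,1+O(\sqrt{\eps+\delta})\}$, for all nonnegative convex losses at once. It can instead be taken to be a $K$-norm mechanism, at the cost of an absolute constant factor in expected error, for all norms at once. Neither factor grows with $d$ or $\log(1/\delta)$. The proofs establish existence and do not give efficient algorithms.
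\end{abstract}

\section{Introduction}
\label{sec:intro}

Two families of noise dominate the study of vector sums in differential privacy (DP)~\cite{DMNS06}. Under pure DP, the usual choice is the $K$-norm mechanism~\cite{HT10}, whose noise has density proportional to $\exp(-\|x\|_K)$ for the norm with unit ball $K$. Under approximate DP, it is correlated Gaussian noise~\cite{NTZ13,ENU20,NT23}. Joseph, Kulesza, and Yu~\cite{JKY25} gave evidence against this division. They calibrated the Euclidean $K$-norm mechanism, or $\ell_2$ mechanism, directly to an $(\eps,\delta)$ guarantee. In their experiments it was at least as accurate as both Laplace and Gaussian noise.

This paper asks how far that observation extends. For other sets of records and other measures of error, the known mechanisms vary widely. They use bounded noise~\cite{DK22}, multimodal noise~\cite{LSW26}, or several rounds of private error correction~\cite{GKM21}. We show that, for $\eps\le1$ and $\delta\le1/4$, the approach of~\cite{JKY25} is enough up to a constant factor: whatever worst-case expected error a mechanism achieves, some $K$-norm mechanism calibrated to $(\eps,\delta)$ achieves it too. If we allow all log-concave noise, the factor tends to $1$ as $\eps,\delta\to0$, uniformly over all problems.

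\subsection{Contributions}
\label{subsec:contributions}

A database $X$ is a finite multiset of records from $S\subset\R^d$, and $T(X)$ is the sum of its records. Every workload of linear queries has this form. Databases are neighbors if they differ by adding or removing one record. For a loss $U:\R^d\to[0,\infty)$, the \emph{risk} of a mechanism $M$ is
\[
R_M(U)=\sup_X\ \E\,U\bigl(M(X)-T(X)\bigr),
\]
where the supremum includes databases of every size. Write $\hat S$ for the convex hull of $S\cup-S$ and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants.

\begin{assumption}
\label{assm:main}
The set $S$ is bounded and spans $\R^d$. The parameters $\eps\in[0,1]$ and $\delta\in[0,1/4]$ are not both zero. The mechanism $M$ is $(\eps,\delta)$-DP, and $R_M(|\cdot|)<\infty$.
\end{assumption}

The mechanism may be biased or discrete, and its error may depend on the data.

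\begin{theorem}
\label{thm:logconcave}
Under Assumption~\ref{assm:main}, there is a log-concave random vector $Z$ such that
\begin{enumerate}
\item $\E\,U(Z)\le R_M(U)$ for every convex $U:\R^d\to[0,\infty)$, and
\item for $\kappa=\min\{14,\,1+C\sqrt{\eps+\delta}\}$, the mechanism $T(X)+\kappa Z$ is $(\eps,\delta)$-DP, even when records range over $\hat S$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:knorm}
Under Assumption~\ref{assm:main}, there is a symmetric convex body $K\subset\R^d$ whose $K$-norm mechanism $M_K$ is $(\eps,\delta)$-DP, even when records range over $\hat S$, and satisfies
\[
R_{M_K}(\|\cdot\|^q)^{1/q}\le C\,R_M(\|\cdot\|^q)^{1/q}
\qquad\text{for every norm $\|\cdot\|$ and }q\in\{1,2\}.
\]
\end{theorem}

Both theorems hold for arbitrarily small $\delta$, so they cover the whole transition from approximate to pure DP. The body $K$ depends on $M$ and need not resemble $\hat S$.

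We derive two consequences in the same parameter range. First, up to a factor $1+O(\sqrt{\eps+\delta})$, the optimal expected error in any norm depends on $S$ only through $\hat S$, and it grows by a factor $t$ when $\eps$ and $\delta$ are both divided by $t\ge1$ (Corollary~\ref{cor:scaling}). Second, the error in a norm with unit ball $L$ is at least
\[
\frac{c\,\sqrt{d\,\min\{d,\ \log(2+\eps/\delta)\}}}{\eps+\delta}\left(\frac{\vol\hat S}{\vol L}\right)^{1/d}
\]
(Corollary~\ref{cor:volume}). For databases of unrestricted size, this contains both the volume bound of Hardt and Talwar~\cite{HT10} and the $\sqrt{d\log(1/\delta)}$ rate of Steinke and Ullman~\cite{SU16}.

The proof starts from a weighted sum of losses and privacy costs. We minimize it over distributions on a finite set and take the convex envelope of the minimizer's negative log-probabilities. The envelope defines a log-concave density. The optimality conditions of the minimizer bound the same weighted sum of costs for this density, and a fixed point in the weights bounds each cost separately.

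\subsection{Related Work}

For general $S$ and Euclidean error, mechanisms within polylogarithmic factors of optimal are known under pure DP~\cite{HT10,BDKT12} and approximate DP~\cite{NTZ13}. Edmonds, Nikolov, and Ullman~\cite{ENU20} and Nikolov and Tang~\cite{NT23} sharpen the approximate DP guarantee. For $\ell_p$ error with $p\ge2$, their Gaussian upper bounds exceed their lower bounds by a factor of order $\sqrt{\min\{p,\log 2d\}\log(1/\delta)}$. Those mechanisms are explicit and often efficient. Ours are not, but they apply to every norm and lose no factor in $d$ or $\delta$.

Sharper results concern particular sets. In one dimension, the staircase mechanism is optimal under pure DP~\cite{GV16}, and truncated Laplace noise is nearly optimal for small $\eps$ and $\delta$~\cite{GDGK20}. For the cube with $\ell_\infty$ error, the lower bound of~\cite{SU16} was matched in~\cite{DK22,GKM21}. For the Euclidean ball, Wei, Bienstock, and Polychroniadou~\cite{WBP26} show that Gaussian noise is asymptotically optimal among additive mechanisms as $d\to\infty$, in strong privacy settings. Other work calibrates a given log-concave family~\cite{V22} or optimizes its shape parameter~\cite{ZOZ26}. Our results bound what is lost by restricting attention to log-concave noise in the first place.

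Several ideas in the proof come from elsewhere. Brascamp and Lieb~\cite{BL76} proved that ground states of convex potentials are log-concave. Korevaar~\cite{K83} and Alvarez, Lasry, and Lions~\cite{ALL97} proved convexity of solutions to nonlinear elliptic equations, the latter by passing to the convex envelope. We adapt that method to finite shifts, where minimizers need not be log-concave. The fixed-point step is the standard existence argument for market equilibria~\cite{D59}. The reduction to additive noise follows~\cite{BDKT12,ENU20}, and our body $K$ is a variant of a construction of Ball~\cite{B88}. Finally, Naor~\cite{N21} optimizes over an auxiliary norm and its projection body to construct random partitions, a problem close to the case $\eps=0$.

\subsection{Organization}

Section~\ref{sec:prelims} collects definitions and known tools. Section~\ref{sec:logconcave} proves Theorem~\ref{thm:logconcave}. Section~\ref{sec:knorm} proves Theorem~\ref{thm:knorm} and the volume bound. Section~\ref{sec:discussion} describes limitations and open questions, and the Appendix contains routine proofs.

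\section{Preliminaries}
\label{sec:prelims}

A mechanism $M$ is $(\eps,\delta)$-DP if $\E\,h(M(X))\le e^\eps\,\E\,h(M(X'))+\delta$ for all neighbors $X,X'$ and all measurable $h$ with values in $[0,1]$. By approximation, it is enough to check \emph{test functions}: smooth $h:\R^d\to[0,1]$ with every derivative bounded. We measure the privacy of additive noise for both finite and infinitesimal shifts.

\begin{definition}
For a random vector $N$, a vector $v$, and $a\ge0$, let
\[
H_N(v,a)=\sup_h\ \E\bigl[h(N+v)-e^ah(N)\bigr],
\qquad
D_N(v,a)=\sup_h\ \E\bigl[\partial_vh(N)-a\,h(N)\bigr],
\]
where $h$ ranges over test functions and $\partial_vh=\langle\nabla h,v\rangle$.
\end{definition}

The mechanism $T(X)+N$ is $(\eps,\delta)$-DP exactly when $H_N(\pm v,\eps)\le\delta$ for all $v\in S$. If $N$ has density $g$, then $H_N(v,a)=\int(g(x)-e^ag(x+v))_+\,dx$. The same formula holds with a sum when $N$ is discrete.

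A random vector is \emph{log-concave} if it has a log-concave density on some affine subspace. This class is closed under weak limits~\cite{B74} and under marginals and independent sums~\cite{P73}. For vectors with finite mean, we write $Z\cx N$ if $\E\,U(Z)\le\E\,U(N)$ for every convex $U:\R^d\to\R$.

The next two lemmas are proved in Appendix~\ref{app:prelims}. We read $(e^a-1)/a$ as $1$ at $a=0$.

\begin{lemma}
\label{lem:basic}
The quantities $H$ and $D$ have the following properties.
\begin{enumerate}
\item[(a)] $D_N$ is convex and positively homogeneous in $(v,a)$, and $D_{tN}(v,a)=D_N(v,ta)/t$ for $t>0$. Neither $H$ nor $D$ increases when $a$ increases or an independent vector is added to $N$.
\item[(b)] Both are jointly lower semicontinuous in $(v,a)$ and the law of $N$, under weak convergence.
\item[(c)] If $N$ has density proportional to $e^{-W}$, with $W$ locally Lipschitz and $\E|\nabla W(N)|<\infty$, then $D_N(v,a)=\E(\partial_vW(N)-a)_+$.
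\item[(d)] $H_N(v,a)\le\frac{e^a-1}{a}D_N(v,a)$.
\item[(e)] If $N$ has a log-concave density, then $H_N(v,a)\ge1-\exp(-D_N(v,a))$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:additive}
Under Assumption~\ref{assm:main}, there is a random vector $N$ with finite mean such that $H_N(\pm v,\eps)\le\delta$ for all $v\in S$ and $\E\,U(N)\le R_M(U)$ for all continuous $U\ge0$.
\end{lemma}

For a symmetric convex body $K$, let $Z_K$ have density proportional to $e^{-\|x\|_K}$. The \emph{$K$-norm mechanism} outputs $T(X)+Z_K$, so the scale of the noise is part of $K$. The law of $\Theta_K=Z_K/\|Z_K\|_K$ is the \emph{cone measure} on $\partial K$. The radius $\|Z_K\|_K$ is independent of $\Theta_K$ and has the Gamma distribution with shape $d$ and scale $1$. Section~\ref{sec:knorm} uses two results from convex geometry.

\begin{lemma}[Ball~\cite{B88}]
\label{lem:ball}
If $f$ is an even log-concave function on $\R^n$ with $0<\int f<\infty$ and $p\ge1$, then $x\mapsto\bigl(\int_0^\infty r^{p-1}f(rx)\,dr\bigr)^{-1/p}$ is a norm.
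\end{lemma}

\begin{lemma}[Orlicz--Petty projection inequality~\cite{LYZ10}]
\label{lem:petty}
Let $\chi:\R\to[0,\infty)$ be even and convex and vanish only at $0$. Among symmetric convex bodies $K$, the ratio
\[
\vol\bigl\{v:\E\,\chi(\partial_v\|\Theta_K\|_K)\le1\bigr\}\big/\vol K
\]
is maximized by the Euclidean ball. Here $\partial_v\|x\|_K$ is the directional derivative of the norm at $x$.
\end{lemma}

\section{Log-Concave Noise}
\label{sec:logconcave}

By Lemma~\ref{lem:additive}, it is enough to improve a given additive noise. We do so with the following theorem, which involves neither a set of records nor a loss.

\begin{theorem}
\label{thm:replace}
Let $N$ be a random vector in $\R^d$ with finite mean.
\begin{enumerate}
\item[(a)] There is a log-concave $Z\cx N$ such that $D_Z(v,8a)\le8H_N(v,a)$ for all $v\in\R^d$ and $a\in[0,1]$ with $H_N(v,a)\le1/4$.
\item[(b)] There is a log-concave $Z\cx N$ such that $D_Z(v,a)\le D_N(v,a)$ for all $v\in\R^d$ and $a\ge0$.
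\end{enumerate}
\end{theorem}

Part (b) loses nothing, but $D_N$ may be infinite, as it is for discrete noise. Part (a) applies to such noise and loses a constant. Sections~\ref{subsec:construction} and~\ref{subsec:privacy} prove both parts, and Section~\ref{subsec:overall} combines them.

\subsection{Construction}
\label{subsec:construction}

Fix a finite set $\Omega\subset\R^d$ and parameters $\eta>0$ and $m\ge1$. For a probability vector $\lambda$ on $\Omega$, write $\bar\lambda=\sum_z\lambda(z)z$. We extend each $V\in\R^\Omega$ by $+\infty$ outside $\Omega$.

\begin{definition}
\label{def:envelope}
For $V\in\R^\Omega$, let
\[
W(x)=\min_\lambda\Bigl\{\langle\lambda,V\rangle+\frac{|x-\bar\lambda|^2}{2\eta}\Bigr\},
\]
where $\lambda$ ranges over probability vectors on $\Omega$. Let $\lambda_x$ be the minimizer of least Euclidean norm. Let $Y_V$ have density $g\propto e^{-mW}$, and let $\pi_V=\E\,\lambda_{Y_V}$.
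\end{definition}

The function $W$ is the Moreau envelope of the convex envelope of $V$. It is convex, it grows quadratically, and $\min W=\min V$. Its gradient $\nabla W(x)=(x-\bar\lambda_x)/\eta$ is $(1/\eta)$-Lipschitz. In particular, $Y_V$ is log-concave. The map $x\mapsto\lambda_x$ is measurable, since it is the limit of the continuous minimizers obtained by adding a vanishing multiple of $|\lambda|^2$.

The main property of $W$ comes from moving part of $\lambda_x$. Suppose $A$ and $A+u$ are subsets of $\Omega$. Moving the mass on $A$ by $u$ moves $\bar\lambda_x$ by $\lambda_x(A)u$, so
\begin{equation}
\label{eq:move}
W\bigl(x+\lambda_x(A)u\bigr)\le W(x)+\sum_{z\in A}\lambda_x(z)\bigl(V(z+u)-V(z)\bigr).
\end{equation}

\begin{lemma}
\label{lem:envelope}
We have $\langle\pi_V,V\rangle\le\min V+d$. For every $1$-Lipschitz convex $U$,
\[
\langle\pi_V,U\rangle\ge\E\,U(Y_V)-\sqrt{\eta d}.
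\]
Moreover, $\E\,U(Y_V)$ and $D_{Y_V}(v,a)$ are continuous in $V$.
\end{lemma}
\begin{proof}
Write $Y=Y_V$ and let $x_0$ minimize $W$. Convexity and integration by parts give
\[
\langle\pi_V,V\rangle\le\E\,W(Y)\le W(x_0)+\E\langle\nabla W(Y),Y-x_0\rangle=\min V+d/m.
\]
Similarly, $\E|Y-\bar\lambda_Y|^2=\eta^2\,\E|\nabla W(Y)|^2=(\eta^2/m)\,\E\,\Delta W(Y)\le\eta d$. The second claim follows because $\langle\lambda_x,U\rangle\ge U(\bar\lambda_x)$.

If $V_n\to V$, then $W_n\to W$ uniformly, and so $\nabla W_n\to\nabla W$ pointwise by convexity. All of these gradients are bounded by $(|x|+\max_{z\in\Omega}|z|)/\eta$. Continuity follows from Lemma~\ref{lem:basic}(c) and dominated convergence.
\end{proof}

It remains to choose $V$. Call $Q:[0,\infty)^\Omega\to\R$ a \emph{cost} if it is continuous, convex, positively homogeneous, and differentiable at vectors with all entries positive. The next lemma turns a bound on the gradient of each cost into a comparison with any given distribution.

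\begin{lemma}
\label{lem:equilibrium}
Let $Q_1,\dots,Q_J$ be costs and let $\psi_1,\dots,\psi_J:\R^\Omega\to\R$ be continuous. Suppose that
\begin{equation}
\label{eq:hypothesis}
\psi_j(V)\le\bigl\langle\pi_V,\nabla Q_j(e^{-V})\bigr\rangle\qquad\text{for all $j$ and $V$.}
\end{equation}
Then for every probability vector $f$ on $\Omega$ and every $\zeta>0$, some $V$ satisfies $\psi_j(V)\le Q_j(f)+\zeta$ for all $j$.
\end{lemma}
\begin{proof}
Let $\gamma=\zeta/(\log|\Omega|+d)$. For a probability vector $\mu$ on $\{1,\dots,J\}$, put $Q_\mu=\sum_j\mu_jQ_j$, and let $p_\mu$ minimize
\[
Q_\mu(p)+\gamma\sum_zp(z)\log p(z)
\]
over probability vectors $p$ on $\Omega$. The objective is strictly convex, so $p_\mu$ is unique and continuous in $\mu$. Its entries are positive, because $t\log t$ has slope $-\infty$ at $0$ and $Q_\mu$ is convex. Set $V_\mu=-\log p_\mu$.

By first-order optimality, $\nabla Q_\mu(p_\mu)-\gamma V_\mu$ is a constant vector. Homogeneity gives $\langle p_\mu,\nabla Q_\mu(p_\mu)\rangle=Q_\mu(p_\mu)$. Averaging against $p_\mu$ therefore shows that the constant is the minimum value of the objective, which is at most $Q_\mu(f)$. Now average against $\pi_{V_\mu}$ instead. Since $\min V_\mu\le\log|\Omega|$, Lemma~\ref{lem:envelope} and~\eqref{eq:hypothesis} give
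\[
\sum_j\mu_j\psi_j(V_\mu)\le Q_\mu(f)+\gamma\langle\pi_{V_\mu},V_\mu\rangle\le Q_\mu(f)+\zeta.
\]
Thus the continuous functions $e_j(\mu)=\psi_j(V_\mu)-Q_j(f)-\zeta$ satisfy $\sum_j\mu_je_j(\mu)\le0$.

By Brouwer's theorem, the map $\mu\mapsto(\mu+e(\mu)_+)/(1+\sum_je_j(\mu)_+)$ has a fixed point. At that point $e_j(\mu)_+=\mu_j\sum_ie_i(\mu)_+$ for all $j$. If some $e_i(\mu)$ were positive, then $e_j(\mu)$ would be positive whenever $\mu_j>0$, contradicting $\sum_j\mu_je_j(\mu)\le0$. Hence $V_\mu$ has the required property.
\end{proof}

For a $1$-Lipschitz convex $U$, Lemma~\ref{lem:envelope} verifies~\eqref{eq:hypothesis} with $Q(p)=\langle p,U\rangle$ and $\psi(V)=\E\,U(Y_V)-\sqrt{\eta d}$. We next verify it for costs that measure privacy.

\subsection{Privacy Analysis}
\label{subsec:privacy}

The quantity $H$ is not differentiable in the distribution, so we average it over nearby thresholds.

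\begin{definition}
\label{def:cost}
Let $v\ne0$, let $r\in(0,1]$, and let $\varphi$ be a smooth probability density supported in a bounded interval $[a,a']\subset[0,\infty)$. Extending $p$ by zero outside $\Omega$, define
\[
Q_{v,\varphi,r}(p)=\frac1r\int\sum_{z\in\Omega}\bigl(p(z)-e^{r\tau}p(z+rv)\bigr)_+\,\varphi(\tau)\,d\tau.
\]
\end{definition}

This is a cost. If $f$ is the law of a random vector $N'$ in $\Omega$, then $Q_{v,\varphi,r}(f)\le H_{N'}(rv,ra)/r$. Define the forward and backward slopes
\[
s^+(z)=\frac{V(z+rv)-V(z)}r,\qquad s^-(z)=\frac{V(z)-V(z-rv)}r,
\]
which equal $+\infty$ and $-\infty$, respectively, when the shifted point is outside $\Omega$. Then
\begin{equation}
\label{eq:gradient}
\nabla Q_{v,\varphi,r}(e^{-V})(z)=\frac1r\int\Bigl(\one\{s^+(z)>\tau\}-e^{r\tau}\one\{s^-(z)>\tau\}\Bigr)\varphi(\tau)\,d\tau.
\end{equation}

\subsubsection{Finite Shifts}

We begin with $r=1$. Passing to the envelope weakens the positive term in~\eqref{eq:gradient}. Taking $m=8$ makes the tails of $g$ light enough to compensate.

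\begin{lemma}
\label{lem:finite}
Suppose $m=8$ and $a'\le5/4$. Then for every $V$, with $D=D_{Y_V}(v,8a')$,
\[
\bigl\langle\pi_V,\nabla Q_{v,\varphi,1}(e^{-V})\bigr\rangle\ge\frac{D}{2(D+2)}.
\]
\end{lemma}
\begin{proof}
For $x\in\R^d$ and $\tau>0$, let
\[
\alpha=\lambda_x\{z:s^+(z)\le\tau\},\qquad\beta=\lambda_x\{z:s^-(z)>\tau\}.
\]
By~\eqref{eq:gradient}, the quantity to be bounded is $\iint(1-\alpha-e^\tau\beta)\,g(x)\varphi(\tau)\,dx\,d\tau$. Applying~\eqref{eq:move} with $u=v$ and $u=-v$ gives
\begin{equation}
\label{eq:alphabeta}
W(x+\alpha v)\le W(x)+\alpha\tau,\qquad W(x-\beta v)\le W(x)-\beta\tau.
\end{equation}

Fix a line $\{x_0+yv:y\in\R\}$. Write $w(y)=W(x_0+yv)-\tau y$, write $g(y)$ for the restriction of $g$, and let $G(y)=\int_y^\infty g$. For all but countably many $\tau$, the convex function $w$ has a unique minimizer $y_0$. Fix such a $\tau\in(0,a']$. For each $s>0$, exactly one sublevel set of $w$ has length $s$, and we call it $I_s=[l_s,l_s+s]$. Let $\ell(y)$ be the length of $\{w\le w(y)\}$.

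The inequalities~\eqref{eq:alphabeta} say that $w(y+\alpha)\le w(y)$ and $w(y-\beta)\le w(y)$. If $y<y_0$, they force $\beta=0$ and $\alpha\le\min\{1,\ell(y)\}$. If $y>y_0$, they force $\alpha=0$ and $\beta\le\min\{1,\ell(y)\}$. In either case,
\begin{align*}
1-\alpha-e^\tau\beta&\ge(1-\ell(y))_+-(e^\tau-1)\min\{1,\ell(y)\}\one\{y>y_0\}\\
&=\int_0^1\Bigl(\one\{y\in I_s\}-(e^\tau-1)\one\{y>l_s+s\}\Bigr)ds.
\end{align*}
Integrating along the line gives
\begin{equation}
\label{eq:line}
\int(1-\alpha-e^\tau\beta)\,g(y)\,dy\ge P_1-(e^\tau-1)P_2,
\end{equation}
where $P_1=\int_0^1\int_{I_s}g(y)\,dy\,ds$ and $P_2=\int_0^1G(l_s+s)\,ds$.

We next bound $P_2$ by $P_1$. The increment $w(y+s)-w(y)$ is nondecreasing in $y$ and vanishes at $l_s$. Since $g(y)\propto e^{-8w(y)-8\tau y}$,
\begin{equation}
\label{eq:crossing}
g(y)\ge e^{8\tau s}g(y+s)\ \text{ for }y\ge l_s,\qquad g(y)\le e^{8\tau s}g(y+s)\ \text{ for }y\le l_s.
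\end{equation}
In particular, $G(l_s+s)\le e^{-8\tau s}G(l_s)$. The intervals $I_s$ are nested, so $G(l_s+s)$ decreases in $s$ and $G(l_s)$ increases. For $t\in(0,1]$, it follows that
\[
tP_2\le\int_0^tG(l_s+s)\,ds\le G(l_t)\,\frac{1-e^{-8\tau t}}{8\tau}\le\frac{G(l_t)-G(l_t+t)}{8\tau}=\frac1{8\tau}\int_{I_t}g.
\]
Integrating over $t$ gives $P_2\le P_1/(4\tau)$. Since $e^\tau-1\le2\tau$ for $0\le\tau\le5/4$, the right side of~\eqref{eq:line} is at least $P_1/2$.

Finally, \eqref{eq:crossing} also gives
\[
\int_{I_s}g\ge G(l_s)-e^{8\tau s}G(l_s+s)=\int\bigl(g(y)-e^{8\tau s}g(y+s)\bigr)_+dy.
\]
We replace $\tau$ by $a'$ in the last expression, average over $\tau$, and integrate over all lines parallel to $v$. By Lemma~\ref{lem:basic}(a) and (e),
\[
\bigl\langle\pi_V,\nabla Q_{v,\varphi,1}(e^{-V})\bigr\rangle\ge\frac12\int_0^1H_{Y_V}(sv,8a's)\,ds\ge\frac12\int_0^1(1-e^{-sD})\,ds\ge\frac D{2(D+2)}.
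\]
The last step uses $e^{-D}\ge(2-D)/(2+D)$ for $D\ge0$.
\end{proof}

\subsubsection{Infinitesimal Shifts}

When $r$ is much smaller than $\eta$, the slope of $W$ changes little over one shift. We can then take $m=1$.

\begin{lemma}
\label{lem:infinitesimal}
Suppose $m=1$ and $|v|^2/\eta\le B$. There is a number $A$, depending only on $B$ and $\varphi$, such that for every $\Omega$, $V$, and $r\in(0,1]$,
\[
\bigl\langle\pi_V,\nabla Q_{v,\varphi,r}(e^{-V})\bigr\rangle\ge D_{Y_V}(v,a')-Ar.
\]
\end{lemma}
\begin{proof}
In this proof, $O(\cdot)$ hides only dependence on $B$ and $\varphi$, and $\nabla Q$ denotes the vector in~\eqref{eq:gradient}. Let $\xi=\partial_vW$, so that $0\le\partial_v\xi\le B$ almost everywhere. Fix $x$ and put $t=\xi(x)$.

For $z$ in the support of $\lambda_x$, apply~\eqref{eq:move} to the set $\{z\}$ whenever the shifted point lies in $\Omega$. By convexity of $W$, this gives $s^-(z)\le t\le s^+(z)$. We can therefore rewrite~\eqref{eq:gradient} as
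\[
r\nabla Q(z)=\int_t^{s^+(z)}\varphi(\tau)\,d\tau+\int_{s^-(z)}^te^{r\tau}\varphi(\tau)\,d\tau-\int_{-\infty}^t(e^{r\tau}-1)\varphi(\tau)\,d\tau.
\]
Keep only the parts of the first two integrals within $rB$ of $t$. Since $\varphi$ is Lipschitz and $e^{r\tau}\ge1$ on its support,
\begin{equation}
\label{eq:truncated}
r\nabla Q(z)\ge\varphi(t)\Bigl(\min\{s^+(z)-t,rB\}+\min\{t-s^-(z),rB\}\Bigr)-r\int_{-\infty}^t\tau\varphi(\tau)\,d\tau-O(r^2).
\end{equation}

Let $E=\{z:s^+(z)-t\le rB\}$ and $\alpha=\lambda_x(E)$. By~\eqref{eq:move},
\[
W(x+\alpha rv)-W(x)\le r\sum_{z\in E}\lambda_x(z)s^+(z).
\]
On the segment from $x$ to $x+rv$ we have $\xi\le t+rB$, so
\[
W(x+rv)-W(x+\alpha rv)\le(1-\alpha)r(t+rB).
\]
Adding the two bounds shows that
\[
\sum_z\lambda_x(z)\min\{s^+(z)-t,rB\}\ge\frac{W(x+rv)-W(x)}r-t.
\]
The same argument applies to $-v$. Averaging~\eqref{eq:truncated} against $\lambda_x$ now gives
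\begin{equation}
\label{eq:second}
\langle\lambda_x,\nabla Q\rangle\ge\varphi(\xi(x))\,\frac{W(x+rv)-2W(x)+W(x-rv)}{r^2}-\int_{-\infty}^{\xi(x)}\tau\varphi(\tau)\,d\tau-O(r).
\end{equation}

It remains to integrate against $g$. The difference quotient in~\eqref{eq:second} equals $\int_{-1}^1(1-|u|)\,\partial_v\xi(x+urv)\,du$. The function $\varphi(\xi)g$ has derivative $(\varphi'(\xi)\partial_v\xi-\xi\varphi(\xi))g$ in direction $v$, which has $L^1$ norm $O(1)$. Translating $\varphi(\xi)g$ by $urv$ therefore changes it by $O(r)$ in $L^1$. Writing $\Phi(t)=\int_{-\infty}^t\varphi$, the first term of~\eqref{eq:second} integrates to
\[
\int\varphi(\xi)\,\partial_v\xi\;g+O(r)=\int\Phi(\xi)\,\xi\,g+O(r)
\]
by integration by parts. Since $t\Phi(t)-\int_{-\infty}^t\tau\varphi(\tau)\,d\tau=\int(t-\tau)_+\varphi(\tau)\,d\tau\ge(t-a')_+$, the claim follows from Lemma~\ref{lem:basic}(c).
\end{proof}

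\subsubsection{Passing to the Limit}

To apply the construction, we approximate $N$ on a finite set. The next lemma is proved in Appendix~\ref{app:logconcave}.

\begin{lemma}
\label{lem:discrete}
Let $N$ have finite mean, let $u_1,\dots,u_n\in\R^d$, and let $\zeta>0$. There are a finitely supported $N'$ with $\E|N-N'|\le\zeta$ and nonzero vectors $u_i'$ with $|u_i'-u_i|\le\zeta$ such that $H_{N'}(u_i',a)\le H_N(u_i,a)+\zeta$ for all $i$ and all $a\in[0,1]$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:replace}]
Let $U_1,U_2,\dots$ list the functions $(|x|-R)_+$ for integers $R\ge0$, together with all finite maxima of $1$-Lipschitz affine functions with rational coefficients. In each part we build log-concave vectors $Y_n$, using $\eta=1/n$ and including the costs $\langle p,U_1\rangle,\dots,\langle p,U_n\rangle$ in Lemma~\ref{lem:equilibrium}. We take $f$ to be the law of the vector $N'$ from Lemma~\ref{lem:discrete} and $\Omega$ to be its support. Both lemmas are used with $\zeta\le1/n$. For $j\le n$, this gives
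\begin{equation}
\label{eq:losses}
\E\,U_j(Y_n)\le\E\,U_j(N)+\sqrt{d/n}+2/n.
\end{equation}
The two parts differ in their privacy costs. If the set of triples below is empty, we include no privacy costs.

\underline{Part (a)}: Let $(v_i,a_i,b_i)$ be a dense sequence among the triples with $v\ne0$, $a\in[0,1]$, and $H_N(v,a)\le b\le1/4$. Take $m=8$ and $r=1$. Apply Lemma~\ref{lem:discrete} to $v_1,\dots,v_n$, obtaining vectors $v_{i,n}$. Include the costs $Q_{v_{i,n},\varphi_i,1}$, where $\varphi_i$ is supported in $[a_i,a_i+1/(4n)]$, with the functions $\psi$ given by Lemma~\ref{lem:finite}. Then $D=D_{Y_n}(v_{i,n},8a_i+2/n)$ satisfies $D/(2D+4)\le b_i+2/n$. Hence
\[
\limsup_{n\to\infty}D_{Y_n}(v_{i,n},8a_i+2/n)\le\frac{4b_i}{1-2b_i}\le8b_i.
\]

\underline{Part (b)}: Let $(v_i,a_i,b_i)$ be a dense sequence among the triples with $v\ne0$, $a\ge0$, and $D_N(v,a)\le b<\infty$. Take $m=1$ and $B=n\max_{i\le n}(|v_i|+1)^2$, and let $\varphi_i$ be supported in $[a_i,a_i+1/n]$. The numbers $A_i$ from Lemma~\ref{lem:infinitesimal} do not depend on $\Omega$. We can therefore first choose $r\in(0,1]$ so that, for all $i\le n$,
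\[
A_ir\le1/n,\qquad ra_i\le1,\qquad H_N(rv_i,ra_i)/r\le b_i+1/n.
\]
The last condition holds for small $r$ by Lemma~\ref{lem:basic}(a) and (d). Apply Lemma~\ref{lem:discrete} to $rv_1,\dots,rv_n$ with $\zeta=r/n$, and call the resulting vectors $rv_{i,n}$. Including the costs $Q_{v_{i,n},\varphi_i,r}$ gives
\[
D_{Y_n}(v_{i,n},a_i+1/n)\le b_i+4/n.
\]

In both parts, \eqref{eq:losses} for the functions $(|x|-R)_+$ shows that the $Y_n$ are uniformly integrable. A subsequence converges weakly to a log-concave $Z$ with $\E\,U_j(Z)\le\E\,U_j(N)$ for all $j$. Scaling and continuity in the coefficients extend this inequality to all finite maxima of affine functions. Monotone convergence extends it to all convex functions, so $Z\cx N$. Since $v_{i,n}\to v_i$, Lemma~\ref{lem:basic}(b) gives the required bound on $D_Z$ for each triple in the dense sequence, and then for every triple. The case $v=0$ is trivial.
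\end{proof}

\subsection{Overall Guarantee}
\label{subsec:overall}

Part (a) already gives a constant factor. To bring the factor close to $1$, we add a small amount of the noise from part (a) to $N$. This makes $D$ nearly as small as $H$, after which part (b) applies.

\begin{lemma}
\label{lem:smoothing}
Let $\eps\in[0,1]$, $\delta\ge0$, and $\theta=\sqrt{\eps+\delta}>0$. Suppose $H_N(v,\eps)\le\delta$. Let $Z_1,Z_2,Z_3$ be i.i.d., independent of $N$, with $D_{Z_1}(\pm v,\eps)\le\delta$. Then $N^*=N+\theta(Z_1+Z_2+Z_3)$ satisfies
\[
D_{N^*}(v,\Gamma\eps)\le\Gamma\delta,\qquad\text{where }\Gamma=(1+\eps+\theta)e^{\theta/2}.
\]
\end{lemma}
\begin{proof}
Fix a test function $h$. Let $u(t)=\E\,h(N^*+tv)$ and $G(t)=\eps u(t)+\delta$. We must show that $u'(0)\le\Gamma G(0)$.

Put $a=\eps/\theta$ and $b=\delta/\theta$, so that $D_{\theta Z_1}(\pm v,a)\le b$. This gives $|u'|\le G/\theta$. Hence $|G'|\le\theta G$, and $G(t)\le e^{\theta/2}G(0)$ for $|t|\le1/2$.

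We also need a bound on $u'''$. Let $Pw(x)=\E\,w(x+\theta Z_1)$. If $w$ is smooth and bounded with bounded derivatives, then
\[
|\partial_vPw|\le a\,P|w|+2b\sup|w|.
\]
To see this, apply the bound on $D_{\theta Z_1}$ to mollifications of the positive and negative parts of $w/\sup|w|$, and take a limit. Induction on $j$ gives $|\partial_v^jP^jh|\le a^jP^jh+(a+2b)^j-a^j$. Since $u(t)=\E\,P^3h(N+tv)$ and $a+2b\le2\theta$,
\[
|u'''|\le a^3u+6b(a+2b)^2\le6(a+2b)^2(au+b)\le24\,\theta\,G.
\]

Finally, $H_{N^*}(v,\eps)\le\delta$ implies
\[
u(1/2)-u(-1/2)\le(e^\eps-1)u(-1/2)+\delta\le(1+\eps)G(-1/2).
\]
By Taylor's theorem,
\[
u'(0)\le u(1/2)-u(-1/2)+\frac1{24}\sup_{|t|\le1/2}|u'''(t)|\le(1+\eps+\theta)e^{\theta/2}G(0).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:overall}
Under Assumption~\ref{assm:main}, there are a log-concave $Z$ and a positive $\kappa_0\le\min\{8,\,1+C\sqrt{\eps+\delta}\}$ such that $\E\,U(Z)\le R_M(U)$ for all convex $U\ge0$ and $D_{\kappa_0Z}(v,\eps)\le\delta$ for all $v\in\hat S$.
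\end{lemma}
\begin{proof}
Since $D$ is convex in $v$, it is enough to consider $v\in S\cup-S$. Take $N$ from Lemma~\ref{lem:additive}. Theorem~\ref{thm:replace}(a) gives a log-concave $Z_0\cx N$ with $D_{8Z_0}(v,\eps)\le\delta$. This is one candidate, with $\kappa_0=8$.

For the other, apply Lemma~\ref{lem:smoothing} with three copies of $8Z_0$. The vector $N^*/(1+24\theta)$ is a convex combination of $N$ and copies of $Z_0$, so $N^*/(1+24\theta)\cx N$. Applying Theorem~\ref{thm:replace}(b) to it gives a log-concave $Z\cx N$ that works with $\kappa_0=(1+24\theta)\Gamma\le1+C\theta$. We keep the candidate with the smaller $\kappa_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logconcave}]
Take $Z$ and $\kappa_0$ from Lemma~\ref{lem:overall}. For any $\kappa\ge\kappa_0(e^\eps-1)/\eps$ and $v\in\hat S$, Lemma~\ref{lem:basic}(a) and (d) give
\[
H_{\kappa Z}(v,\eps)\le\frac{e^\eps-1}\eps\cdot\frac{\kappa_0}\kappa\,D_{\kappa_0Z}(v,\eps)\le\delta.
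\]
Since $(e^\eps-1)/\eps\le\min\{e-1,1+\eps\}$ and $8(e-1)<14$, the stated $\kappa$ is large enough for a suitable $C$.
\end{proof}

We can now describe the optimal error. Fix a norm, let $\OPT(S,\eps,\delta)$ be the infimum of $R_M(\|\cdot\|)$ over $(\eps,\delta)$-DP mechanisms, and let
\[
\Lambda(\hat S,\eps,\delta)=\inf\bigl\{\E\|Z\|:Z\text{ is log-concave and }D_Z(v,\eps)\le\delta\text{ for all }v\in\hat S\bigr\}.
\]

\begin{corollary}
\label{cor:scaling}
For $S,\eps,\delta$ as in Assumption~\ref{assm:main} and every norm,
\[
\frac{\Lambda(\hat S,\eps,\delta)}{\min\{8,\,1+C\sqrt{\eps+\delta}\}}\le\OPT(S,\eps,\delta)\le(1+\eps)\,\Lambda(\hat S,\eps,\delta).
\]
Consequently, for every $t\ge1$, the quantities $\OPT(\hat S,\eps/t,\delta/t)$ and $t\cdot\OPT(S,\eps,\delta)$ are within a factor $1+O(\sqrt{\eps+\delta})$ of each other.
\end{corollary}
\begin{proof}
The lower bound is Lemma~\ref{lem:overall}. The upper bound follows as in the preceding proof. By Lemma~\ref{lem:basic}(a), $\Lambda(\hat S,\eps/t,\delta/t)=t\,\Lambda(\hat S,\eps,\delta)$.
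\end{proof}

\section{\texorpdfstring{$K$}{K}-Norm Mechanism}
\label{sec:knorm}

This section converts log-concave noise into $K$-norm noise (Section~\ref{subsec:norm}) and uses the conversion to prove a lower bound (Section~\ref{subsec:volume}).

\subsection{Choosing the Norm}
\label{subsec:norm}

We choose $K$ so that the gradient of its norm is an average of log-density gradients along a ray. Jensen's inequality then transfers the privacy guarantee. Stopping each ray at $\partial K$ keeps the weights in this average bounded, which matters when $\delta$ is small.

\begin{lemma}
\label{lem:body}
Let $S$ span $\R^d$, and let $Z$ be log-concave with $D_Z(v,\eps)\le\delta$ for all $v\in\hat S$. There is a symmetric convex body $K$ such that $D_{Z_K}(v,\eps)\le\delta$ for all $v\in\hat S$, and $\E\|Z_K\|^q\le C\,\E\|Z\|^q$ for every norm and $q\in\{1,2\}$.
\end{lemma}
\begin{proof}
We first symmetrize and smooth. If $Z$ lay in a hyperplane, test functions that are steep across it would make $D_Z(v,\eps)$ infinite for some $v\in S$. So $Z$ has a density. Let $Y=Z-Z'+\zeta G$, where $Z'$ is an independent copy of $Z$ and $G$ is an independent standard Gaussian. The density of $Z-Z'$ is bounded below near $0$, so $\E\|Z-Z'\|$ is at least a fixed multiple of $\max_{|x|=1}\|x\|$, uniformly over norms. One sufficiently small $\zeta>0$ therefore gives $\E\|Y\|^q\le3^q\,\E\|Z\|^q$ for all norms and $q\in\{1,2\}$. The density $f$ of $Y$ is even, smooth, positive, and log-concave. By Lemma~\ref{lem:basic}, $\xi_v=-\partial_v\log f$ satisfies $\E(\xi_v(Y)-\eps)_+\le\delta$ for $v\in\hat S$.

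Define
\[
F(x)=d\int_0^1r^{d-1}f(rx)\,dr,\qquad K_0=\{x:F(x)\ge4^{-d}f(0)\}.
\]
Apply Lemma~\ref{lem:ball} with $p=d$ to the function $f(x)\one\{|s|\le1\}$ on $\R^{d+1}$. The resulting norm equals $(F(x)/d)^{-1/d}$ at $(x,1)$. Since $F$ is even and $F(0)=f(0)$, it follows that $K_0$ is a symmetric convex body.

Fix $x\in\partial K_0$ and let $u=\log(f(0)/f(x))$. Since $f$ decreases along rays, $f(x)\le F(x)$, and so $u\ge d\log4$. Log-concavity gives $f(rx)\ge f(x)e^{(1-r)u}$ for $r\in[0,1]$, with the reverse inequality for $r\ge1$. By Jensen's inequality and the bound $r\le e^{r-1}$, respectively,
\begin{equation}
\label{eq:ray}
F(x)\ge f(x)e^{u/(d+1)}\ge2f(x),
\qquad
d\int_1^\infty r^{d-1}f(rx)\,dr\le\frac{d\,f(x)}{u-d+1}\le2F(x).
\end{equation}
In polar coordinates, the second bound gives $\P[Y\in K_0]\ge1/3$.

Let $R\Theta$ have the law of $Y$ conditioned on $Y\in K_0$, with $R\in[0,1]$ and $\Theta\in\partial K_0$. Because $F$ is constant on $\partial K_0$, the law of $\Theta$ is the cone measure. Given $\Theta$, the density of $R$ is $d\,r^{d-1}f(r\Theta)/F(\Theta)\le4^d\,d\,r^{d-1}$. Hence $\E[R\mid\Theta]\ge d/(4d+4)\ge1/8$, and
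\begin{equation}
\label{eq:coneerror}
\E\|\Theta\|^q\le8^q\,\E\|R\Theta\|^q\le3\cdot8^q\,\E\|Y\|^q.
\end{equation}

We turn to privacy. Integration by parts gives $\langle\nabla F(x),x\rangle=d\,(f(x)-F(x))$, which is negative on $\partial K_0$ by~\eqref{eq:ray}. There, $\nabla\|x\|_{K_0}=\nabla F(x)/\langle\nabla F(x),x\rangle$. Also, $-\partial_vF(x)=F(x)\,\E[R\,\xi_v(R\Theta)\mid\Theta=x]$. Therefore
\[
d\,\partial_v\|x\|_{K_0}=\frac{F(x)}{F(x)-f(x)}\,\E\bigl[R\,\xi_v(R\Theta)\mid\Theta=x\bigr]\le2\eps+2\,\E\bigl[(\xi_v(R\Theta)-\eps)_+\mid\Theta=x\bigr].
\]
Averaging over $\Theta$ gives $\E(d\,\partial_v\|\Theta\|_{K_0}-2\eps)_+\le6\delta$.

Let $K=(6/d)K_0$. The gradient of a norm is constant along rays, so Lemma~\ref{lem:basic}(c) gives $D_{Z_K}(v,\eps)\le\delta$. Finally, $Z_K$ is distributed as $6R_0\Theta$ for an independent $R_0$ with $\E R_0=1$ and $\E R_0^2\le2$. The error bound follows from~\eqref{eq:coneerror}.
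\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:knorm}]
Apply Lemma~\ref{lem:body} to the vector $\kappa_0Z$ from Lemma~\ref{lem:overall}, and double the resulting body. Since $(e^\eps-1)/\eps\le2$, Lemma~\ref{lem:basic}(a) and (d) give $(\eps,\delta)$-DP. The error bound holds because $\|\cdot\|^q$ is convex and $\kappa_0\le8$.
\end{proof}

\subsection{Volume Lower Bound}
\label{subsec:volume}

Lower bounds for $K$-norm mechanisms now apply, up to a constant, to all mechanisms. Lemma~\ref{lem:petty} reduces one such bound to a calculation for the $\ell_2$ mechanism.

\begin{corollary}
\label{cor:volume}
Suppose Assumption~\ref{assm:main} holds, and let $k=\min\{d,\log(2+\eps/\delta)\}$, with $k=d$ if $\delta=0$. For every symmetric convex body $L$,
\[
R_M(\|\cdot\|_L)\ge\frac{c\sqrt{dk}}{\eps+\delta}\left(\frac{\vol\hat S}{\vol L}\right)^{1/d}.
\]
\end{corollary}
\begin{proof}
Lemmas~\ref{lem:overall} and~\ref{lem:body} give a body $K$ with $\E\|Z_K\|_L\le C\,R_M(\|\cdot\|_L)$ and
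\[
\E\bigl(\bigl|\partial_v\|\Theta_K\|_K\bigr|-\eps\bigr)_+\le2\delta\qquad\text{for all }v\in\hat S.
\]
Let $\rho=(\vol\hat S/\vol K)^{1/d}$. For $\delta'>\delta$, take $\chi(t)=(|t|-\eps)_+/(2\delta')+\zeta|t|$. If $\zeta>0$ is small, the set in Lemma~\ref{lem:petty} contains $\hat S$. The corresponding set for the Euclidean unit ball is therefore a ball of radius at least $\rho$. Letting $\delta'\to\delta$ gives
\begin{equation}
\label{eq:sphere}
\E(\rho|\Theta_1|-\eps)_+\le2\delta,
\end{equation}
where $\Theta_1=G_1/|G|$ for a standard Gaussian vector $G$.

With probability at least $ce^{-k}$, we have both $G_1^2\ge k$ and $\sum_{i\ge2}G_i^2\le2d$. On that event, $|\Theta_1|\ge\sqrt{k/(3d)}$. So~\eqref{eq:sphere} implies
\[
\rho\sqrt{k/(3d)}\le\eps+C\delta e^k\le C'(\eps+\delta)
\]
for an absolute constant $C'$.

Let $Y$ be uniform on $K$. Then $\P[\|Y\|_L\le t]\le t^d\vol L/\vol K$, and so
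\[
\E\|Z_K\|_L=(d+1)\,\E\|Y\|_L\ge d\left(\frac{\vol K}{\vol L}\right)^{1/d}=\frac d\rho\left(\frac{\vol\hat S}{\vol L}\right)^{1/d}.
\]
Substituting the bound on $\rho$ completes the proof.
\end{proof}

For $\delta=0$ and Euclidean error, this is the bound $\Omega(d^{3/2}(\vol\hat S)^{1/d}/\eps)$ of~\cite{HT10}. For $S=\{-1,1\}^d$ and average absolute error, the volume factor is constant. At $\eps=1$ and $e^{-d}\le\delta\le1/4$, we then recover the rate $\sqrt{d\log(1/\delta)}$ of~\cite{SU16} without fingerprinting codes. Their theorem also controls the database size, which ours does not.

\section{Discussion}
\label{sec:discussion}

We close with the limits of these results and some questions they leave open.

\textbf{Privacy.} Some restriction on $\eps$ is necessary. For $d=1$, $S=[-1,1]$, and $\delta=0$, Lemma~\ref{lem:basic}(e) shows that private log-concave noise has an $\eps$-Lipschitz log-density. Its expected error is therefore at least $1/(2\eps)$, while the staircase mechanism's error is exponentially small for large $\eps$~\cite{GV16}. Our proof controls the privacy profile only for $\eps\le1$, so it does not give analogous theorems for R\'enyi or Gaussian DP.

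\textbf{Error.} The factor $\kappa$ cannot be $1$. Take $S=\{1\}$, $\eps=0$, and $\delta=1/n$ with $n\ge4$, and let $M$ add uniform noise on $\{1,\dots,n\}$. Any $Z$ as in Theorem~\ref{thm:logconcave} lies in $[1,n]$. Privacy limits the mass of $\kappa Z$ on each unit interval to $\delta$, and unimodality then forces $\kappa\ge1/(1-\delta)$. We do not know whether $1+O(\eps+\delta)$ is always achievable. Our risk is also a worst case over all database sizes. For small databases, data-dependent mechanisms can be much more accurate~\cite{NTZ13}.

\textbf{Sampling.} The construction uses a fixed point and a weak limit, so it does not say how to compute $K$. Given a membership oracle and bounds on its inner and outer radii, a convex body can be sampled approximately in polynomial time. It would be useful to find nearly optimal bodies that admit such an oracle, together with a calibration procedure like the one developed for the Euclidean ball in~\cite{JKY25}.

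\begin{thebibliography}{99}
\small

\bibitem{ALL97} O.~Alvarez, J.-M.~Lasry, and P.-L.~Lions. Convex viscosity solutions and state constraints. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 1997.

\bibitem{B88} K.~Ball. Logarithmically concave functions and sections of convex sets in $\R^n$. \emph{Studia Mathematica}, 1988.

\bibitem{BDKT12} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar. Unconditional differentially private mechanisms for linear queries. In \emph{Symposium on Theory of Computing (STOC)}, 2012.

\bibitem{B74} C.~Borell. Convex measures on locally convex spaces. \emph{Arkiv f\"or Matematik}, 1974.

\bibitem{BL76} H.~J.~Brascamp and E.~H.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{Journal of Functional Analysis}, 1976.

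\bibitem{DK22} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. In \emph{Conference on Learning Theory (COLT)}, 2022.

\bibitem{D59} G.~Debreu. \emph{Theory of Value}. Wiley, 1959.

\bibitem{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography Conference (TCC)}, 2006.

\bibitem{ENU20} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. In \emph{Symposium on Theory of Computing (STOC)}, 2020.

\bibitem{GDGK20} Q.~Geng, W.~Ding, R.~Guo, and S.~Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2020.

\bibitem{GV16} Q.~Geng and P.~Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Transactions on Information Theory}, 2016.

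\bibitem{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. In \emph{Conference on Learning Theory (COLT)}, 2021.

\bibitem{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{Symposium on Theory of Computing (STOC)}, 2010.

\bibitem{JKY25} M.~Joseph, A.~Kulesza, and A.~Yu. Approximate differential privacy of the $\ell_2$ mechanism. In \emph{International Conference on Machine Learning (ICML)}, 2025. arXiv:2502.15929.

\bibitem{K83} N.~J.~Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana University Mathematics Journal}, 1983.

\bibitem{LSW26} H.~Liu, A.~Selvi, and W.~Wiesemann. Mind the gap: Mixtures of Gaussians in approximate differential privacy. arXiv:2605.28078, 2026.

\bibitem{LYZ10} E.~Lutwak, D.~Yang, and G.~Zhang. Orlicz projection bodies. \emph{Advances in Mathematics}, 2010.

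\bibitem{N21} A.~Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

\bibitem{NTZ13} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: The sparse and approximate cases. In \emph{Symposium on Theory of Computing (STOC)}, 2013.

\bibitem{NT23} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.

\bibitem{P73} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 1973.

\bibitem{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{Journal of Privacy and Confidentiality}, 2016.

\bibitem{V22} S.~A.~Vinterbo. Differential privacy for symmetric log-concave mechanisms. In \emph{Artificial Intelligence and Statistics (AISTATS)}, 2022.

\bibitem{WBP26} Y.~Wei, A.~Bienstock, and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

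\bibitem{ZOZ26} X.~Zhang, M.~Ould Haye, and Y.~Q.~Zhao. Scale analysis and shape selection for the generalized Gaussian mechanism under approximate differential privacy. arXiv:2608.31138, 2026.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Omitted Proofs From Preliminaries}
\label{app:prelims}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The function $D_N$ is a supremum of linear functions of $(v,a)$. The remaining claims hold because test functions are nonnegative and their class is closed under dilation and under averaging translates.

(b) For a fixed test function, both expectations are jointly continuous in $(v,a)$ and the law of $N$.

(c) Integration by parts gives $\E[\partial_vh(N)-ah(N)]=\E[h(N)(\partial_vW(N)-a)]$. Let $h$ approximate the indicator of $\{\partial_vW>a\}$.

(d) For a test function $h$, the function $u(t)=\E\,h(N+tv)$ satisfies $u'\le au+D_N(v,a)$. Integrating gives $u(1)\le e^au(0)+\frac{e^a-1}aD_N(v,a)$.

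(e) Let $g$ be the density of $N$, and for $t\ge0$ let
\[
A(t)=1-H_N(tv,ta)=\int\min\bigl\{g(x),e^{ta}g(x+tv)\bigr\}\,dx.
\]
The integrand is log-concave in $(x,t)$, so $A$ is log-concave by Pr\'ekopa's theorem~\cite{P73}. The claim is trivial if $A(1)=0$. Otherwise, $A(0)=1$ gives $A(t)\ge A(1)^t$ for $t\in[0,1]$. Thus every test function satisfies $\E[h(N+tv)-e^{ta}h(N)]\le1-A(1)^t$. Dividing by $t$ and letting $t\to0$ gives $D_N(v,a)\le-\log A(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:additive}]
Let $v_1,v_2,\dots$ be a dense sequence in $S$, with repetitions allowed. Draw $k_1,\dots,k_n$ independently and uniformly from $\{0,\dots,n-1\}$. Let $X_n$ consist of $k_i$ copies of $v_i$ for each $i\le n$, and let $N_n=M(X_n)-T(X_n)$.

Fix $i\le n$ and a test function $h$. Suppose $X$ has $k_i\ge1$, and let $X'$ be obtained by lowering $k_i$ by one. Then $T(X)-v_i=T(X')$, so privacy gives
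\[
\E\,h\bigl(M(X)-T(X)+v_i\bigr)\le e^\eps\,\E\,h\bigl(M(X')-T(X')\bigr)+\delta.
\]
Since $\P[k_i=0]=1/n$, averaging yields $H_{N_n}(v_i,\eps)\le\delta+1/n$. Raising $k_i$ instead gives the same bound for $-v_i$.

The $N_n$ are tight because $\E|N_n|\le R_M(|\cdot|)$. Let $N$ be a subsequential weak limit. Lemma~\ref{lem:basic}(b) gives $H_N(\pm v,\eps)\le\delta$ for each $v=v_i$, and then for all $v\in S$. For continuous $U\ge0$, we have $\E\,U(N)\le\liminf\E\,U(N_n)\le R_M(U)$ along the subsequence. In particular, $N$ has finite mean.
\end{proof}

\subsection{Omitted Proofs From Log-Concave Noise}
\label{app:logconcave}

\begin{proof}[Proof of Lemma~\ref{lem:discrete}]
First add an independent Gaussian vector with expected length at most $\zeta/3$. This does not increase $H$. The new vector has a density, so its translates vary continuously in total variation. We can therefore replace each $u_i$ by a nonzero rational vector $u_i'$ within distance $\zeta$, while increasing $H$ by at most $\zeta/2$ for every $a$.

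Next choose an integer $q\ge3\sqrt d/\zeta$ such that every $u_i'$ lies in $q^{-1}\mathbb{Z}^d$, and round each coordinate down to a multiple of $1/q$. Rounding moves the vector by at most $\zeta/3$. It commutes with translation by $u_i'$, so it does not increase $H(u_i',a)$.

Finally, replace the vector by $0$ whenever its length exceeds $R$. For $a\le1$, this changes $H$ by at most $1+e$ times the probability of that event. For large $R$, the change in $H$ is at most $\zeta/2$ and the expected displacement is at most $\zeta/3$. The resulting vector $N'$ has finite support.
\end{proof}

\end{document}
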